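# Two repeated variables make binary pattern languages cryptographically hard to learn using queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern is a string of constants and variables, and it generates strings by replacing its variables with nonempty strings. Matsumoto and Shinohara showed that, for fixed $k$, a pattern in which no variable occurs more than $k$ times can be identified in polynomial time from one positive example and membership queries. They left unions of patterns open.

We show that over the binary alphabet, exempting a single variable from this bound makes learning hard. Under standard cryptographic assumptions, binary patterns with two repeated variables, one of which occurs only twice, are not polynomial-time predictable with membership queries, although their membership problem is easy. Hence they cannot be learned in polynomial time from an arbitrary shortest positive example, membership queries and equivalence queries, using any polynomial-time evaluable hypotheses. Over every finite alphabet with at least two letters, the same holds for patterns with three repeated variables. It also holds for unions of two patterns that together have one repeated variable, occurring twice. Over an infinite alphabet, in contrast, all finite unions of patterns with a fixed number of repeated variables are polynomial-time predictable with membership queries.

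## 1 Introduction

We study how far membership queries can help in learning the pattern languages of Angluin [1]. Angluin [3] proved that membership queries and equivalence queries with pattern hypotheses do not suffice for efficient identification. Her adversary withholds all positive examples, so Marron [12] gave the learner one positive example in advance.

In this setting, Matsumoto and Shinohara [13] classified patterns by the number of occurrences of their variables. For each fixed $k$, they identified in polynomial time the patterns in $k\mu\Pi$, where no variable occurs more than $k$ times. They proposed unions of patterns as a further problem. For $k=1$, the *regular* patterns, the number of queries was later reduced to linear [14].

Is the bound on occurrences a limit of their method, or a limit of learning? To decide this, one should give the learner many examples and a free choice of hypotheses, in addition to membership queries. The known negative results do not settle that case.

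- Schapire [17] proved a representation-independent lower bound for all patterns. It rests on the difficulty of the membership problem, which disappears when only a constant number of variables are repeated.
- Angluin, Aspnes, Eisenstat and Kontorovich [4] showed that subsequence languages are cryptographically hard to learn from random examples. Membership queries make them easy.
- Hirata, Sakamoto and Arimura [7] reduced the prediction of DNF formulas with membership queries to that of unions of unboundedly many regular patterns. A union of a fixed number of regular patterns has a deterministic automaton of polynomial size, so it is learnable by [2].
- Mousawi, San Pietro and Zilles [15] showed that unions of three subsequence languages need exponentially many membership queries. These unions become learnable when equivalence queries are added.

Our main result is that one variable of unbounded frequency is enough to defeat all these resources. It holds over the binary alphabet, under the cryptographic assumptions stated in Section 2. We know of no earlier such result for a class of single patterns with a polynomial-time membership problem.

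In Section 3, we prove that the union of two patterns in $2\mu\Pi$ is hard to learn over every finite alphabet (Theorem 1). In the model of [13], the same construction gives an unconditional superpolynomial lower bound (Corollary 1). Thus the theorem of [13] does not extend to unions.

In Section 4, we merge the two patterns into one. The result is a hard class of binary patterns in which one variable is unrestricted, one occurs twice, and all others occur once (Theorem 2). For larger finite alphabets, one more unrestricted variable suffices (Theorem 3).

Section 5 shows that these results depend on the alphabet being finite. Over an infinite alphabet, we learn arbitrary finite unions of patterns in which all but a fixed number of variables have bounded frequency, on strings up to any given length (Theorem 4). This class also contains the patterns with a bounded number of variables studied in [9, 12].

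Several ideas come from earlier work. Evaluating formulas by subsequence tests goes back to [4]. Making queries useless by accepting all malformed strings is a device of Angluin and Kharitonov [5]. Patterns that detect malformed encodings were used by Jiang, Salomaa, Salomaa and Yu [8]. The algorithm of Section 5 combines the local search of [13] with least general generalization, as in [6, 10, 16].

## 2 Preliminaries

Let $\Sigma$ be an alphabet containing $0$ and $1$. It is finite and fixed except in Section 5. A *pattern* is a nonempty string of constants from $\Sigma$ and variables. A *substitution* is a homomorphism that fixes the constants and maps each variable to a pattern. The language $L(\pi)$ is the set of constant strings that are images of $\pi$ under substitutions.

A variable is *repeated* if it occurs at least twice. Each symbol $\square$ below stands for a different variable that occurs only once. A *factor* is a contiguous part of a string or sequence. The *components* of a pattern are its maximal constant factors.

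We write $\Pi(v,k)$ for the set of patterns in which at most $v$ variables occur more than $k$ times. Thus $\Pi(0,k)=k\mu\Pi$, and $\Pi(v,1)$ consists of the patterns with at most $v$ repeated variables. For fixed $v$, membership for $\Pi(v,1)$ is decidable in polynomial time. One tries all factors of the input as values of the repeated variables, and matches the remaining regular pattern.

We use the model of *prediction with membership queries* [5]. The learner receives a bound on the size of the target, a length bound $m$, and $\varepsilon>0$. It may ask membership queries, and draw labelled examples from an unknown distribution on strings of length at most $m$. It must then label a fresh random string, without further queries, with error probability at most $\varepsilon$. A class is *predictable* if this can be done in time polynomial in the two bounds and $1/\varepsilon$.

Equivalence queries can be simulated by random examples [3]. So polynomial-time exact learning from membership and equivalence queries, with any polynomial-time evaluable hypotheses, implies predictability.

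**Fact 1** (Angluin and Kharitonov [5]). *Assume that at least one of the following is intractable: inverting RSA, recognizing quadratic residues modulo a composite, or factoring Blum integers. Then Boolean formulas are not predictable with membership queries.*

**Definition 1.** A class is *hard* if every polynomial-time predictor with membership queries for it yields one for Boolean formulas. We require this even when the predictor is also given a shortest positive example, chosen by the adversary.

Under the assumption of Fact 1, a hard class is therefore neither predictable nor exactly learnable in the sense above.

We write $\bot,\top$ for the truth values. Formulas have binary gates $\wedge,\vee$, and negations only at the variables. Given $n$ and a size bound, one can construct in polynomial time a *universal formula* $\Phi(b,a)$, where $a=(a_1,\dots,a_n)$. This means that every formula in $a$ within the size bound is equivalent to $\Phi(b,\cdot)$ for some assignment $b$. Indeed, every formula has an equivalent one of logarithmic depth [18]. So it suffices to take a complete alternating tree of logarithmic depth, in which bits of $b$ select the literal at each leaf.

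## 3 Hiding a formula in a union of two patterns

Fix a formula $\Phi(b,a)$. We construct a regular pattern $P_b$ that evaluates $\Phi(b,a)$ on an encoding of $a$. We also construct a pattern $Q$, independent of $b$, that accepts the corrupted encodings which could reveal anything more about $b$.

**Lemma 1.** *One can construct in polynomial time an alphabet $\Delta\supseteq\{\bot,\top,\triangleright,\triangleleft\}$, a word $p$ over $\Delta$ and the variables $b_j$, and a word $W$ over $\Delta$ and the variables $a_i$, such that for all assignments $b,a$,*
$$p(b)\text{ is a subsequence of }W(a)\iff\Phi(b,a)\text{ is true}.$$
*Both words begin with $\triangleright\top$ and end with $\triangleleft$, and the letters $\triangleright,\triangleleft$ occur nowhere else.*

*Proof.* We use induction on the formula. For a literal stating $a_i=e$, take $(p,W)=(e,a_i)$. For a literal stating $b_j=e$, take $(p,W)=(b_j,e)$.

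At a gate with inputs $(p_1,W_1)$ and $(p_2,W_2)$, choose a new letter $c$ and put $p=p_1cp_2$. For $\wedge$, put $W=W_1cW_2$. For $\vee$, put $W=W_1cVcW_2$, where $V$ is $p_1p_2$ with each $b_j$ replaced by $\bot\top$.

The case $\wedge$ is immediate. In the case $\vee$, both $p_1(b)$ and $p_2(b)$ are subsequences of $V$. So an embedding that uses the first $c$ exists exactly when $p_1(b)$ embeds in $W_1(a)$. One that uses the second $c$ exists exactly when $p_2(b)$ embeds in $W_2(a)$.

The lengths are $O(|\Phi|^2)$. Finally, add the required prefix and suffix to both words. ∎

We encode a sequence of numbers as the *gaps* of a binary string:
$$\langle g_1,\dots,g_t\rangle=1\,0^{g_1}1\cdots 0^{g_t}1 .$$

Let $\gamma(\top)=(4,5)$ and $\gamma(\bot)=(7)$. Let $\beta(\top)=4$ and $\beta(\bot)=7$ be their first entries. Using consecutive numbers from $8$ on, assign distinct numbers as follows:

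- a number $\gamma(c)$ to every other letter $c\in\Delta$;
- a number $\nu_i$ to every variable $a_i$;
- a number $\tau_j$ to every $j$ with $1\le j<|W|$.

These numbers, together with $3,4,5,7$, are called *ordinary*. Let $\alpha<\delta<J<K$ be the next four numbers, and let $M=4K$.

Form the sequence $B(a)$ from $W$ by replacing each letter $c\in\Delta$ with $\gamma(c)$, replacing each variable $a_i$ with $(\nu_i,\gamma(a_i))$, and inserting $\tau_j$ between the $j$-th and $(j+1)$-st of these blocks. The occurrences of $\gamma(c)$ in $B(a)$ correspond exactly to the occurrences of $c$ in $W(a)$.

Write $p(b)=c_1\cdots c_q$. The numbers $\tau_j$ keep the blocks apart, so Lemma 1 gives:

> (1) The strings $\langle\gamma(c_1)\rangle,\dots,\langle\gamma(c_q)\rangle$ occur in $\langle B(a)\rangle$ in this order, separated by nonempty strings, if and only if $\Phi(b,a)$ is true.

Let $A(a)$ be the concatenation of the sequences $(\alpha,3,\nu_i,K+\beta(\neg a_i))$ for $i=1,\dots,n$. Put
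$$C(a)=(A(a),3,\delta,3,B(a)).$$

**Definition 2.** The following strings are *forbidden*:

- $0^{2K+1}1$;
- $c\,0^i1$, for $c\in\Sigma\setminus\{0,1\}$ and $0\le i\le 2K$;
- $\langle g_1,\dots,g_t\rangle$, where $1\le t\le5$, the numbers $g_1,\dots,g_{t-1}$ are ordinary, $0\le g_t\le2K$, and $(g_1,\dots,g_t)$ is not a factor of $C(a)$ for any $a$.

For instance, $1001=\langle2\rangle$ is forbidden. The forbidden strings can be listed in polynomial time, since five consecutive entries of $C(a)$ involve at most five of the $a_i$.

For a string $f=f'1$ with $f'$ nonempty, let
$$\operatorname{row}(f)=\langle\alpha\rangle\,000\,f'\,0^K1 .$$
Note that
$$\langle\alpha,3,\nu_i,K+\beta(e)\rangle=\operatorname{row}(\langle\nu_i,\beta(e)\rangle).\tag{2}$$

Let $T$ be the concatenation of the strings $\operatorname{row}(f)0^J$ over all forbidden $f$. With a variable $z$, define
$$
\begin{aligned}
Q&=\square\,\langle\alpha\rangle000\,z\,0^K1\,\square\,\langle\delta\rangle\,\square\,z1\,\square\,\langle M\rangle\,\square,\\
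P_b&=\square\,T\langle\delta\rangle\,\square\,\langle\alpha,3,\nu_1\rangle\,\square\cdots\square\,\langle\alpha,3,\nu_n\rangle\,\square\,\langle3,\delta\rangle\,\square\,\langle\gamma(c_1)\rangle\,\square\cdots\square\,\langle\gamma(c_q)\rangle\,\square\,\langle M\rangle\,\square,\\
\operatorname{enc}(a)&=0\,T\,\langle\delta,3,C(a),3,M\rangle\,0 .
\end{aligned}
$$
Directly from the definition,
$$L(Q)=\bigcup_f L\bigl(\square\operatorname{row}(f)\,\square\,\langle\delta\rangle\,\square\,f\,\square\,\langle M\rangle\,\square\bigr),\tag{3}$$
where $f$ ranges over all strings of length at least $2$ that end in $1$.

**Lemma 2.** *We have $\operatorname{enc}(a)\notin L(Q)$. Moreover, $\operatorname{enc}(a)\in L(P_b)$ if and only if $\Phi(b,a)$ is true.*

*Proof.* Apart from its initial $\alpha$, every gap within a row of $T$ is ordinary or lies between $K$ and $3K+4<M$. Hence, in $\operatorname{enc}(a)$, the string $\langle M\rangle$ occurs once and $\langle\delta\rangle$ occurs twice. The string $\langle\alpha\rangle$ occurs only at the start of a row of $T$, or of a row (2) in $\langle A(a)\rangle$.

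In a match of $P_b$, the components $\langle\gamma(c_j)\rangle$ lie after the second $\langle\delta\rangle$, and so within $\langle B(a)\rangle$. The other components always match in their evident places. The second claim now follows from (1).

Suppose that $Q$ matches $\operatorname{enc}(a)$. Its first component starts some $\operatorname{row}(f)$. The first occurrence of $0^K1$ from there on is the end of that row. So either $z1$ has the value $f$, or the value of $z$ extends through the end of the row.

If the row belongs to $T$, then $z1$ is forbidden in the first case, and $z$ contains $\langle J\rangle$ in the second. But $z1$ must occur in $000\langle C(a)\rangle000$, which contains neither a forbidden string nor $\langle J\rangle$.

If the row belongs to $\langle A(a)\rangle$, then $z1=\langle\nu_i,\beta(\neg a_i)\rangle$ in the first case, and $z$ contains $0^K$ in the second. Now $z1$ must occur in $000\langle B(a)\rangle000$, which is again impossible. ∎

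Let $L_b=L(P_b)\cup L(Q)$. The next lemma says that a membership query to $L_b$ reveals at most one value of $\Phi(b,\cdot)$.

**Lemma 3.** *There is a polynomial-time algorithm that, given $\Phi$ and a string $w$, does one of the following:*

- *it decides whether $w\in L_b$, correctly for all $b$;*
- *it outputs an assignment $a$ such that, for all $b$, $w\in L_b$ if and only if $\Phi(b,a)$ is true.*

*Proof.* If $w\in L(Q)$, answer yes. Let $P^\circ$ be obtained from $P_b$ by replacing everything between $\langle\gamma(\triangleright)\rangle$ and $\langle\gamma(\triangleleft)\rangle$ with a single $\square$. This pattern does not depend on $b$, and $L(P_b)\subseteq L(P^\circ)$. If $w$ is in neither $L(Q)$ nor $L(P^\circ)$, answer no.

Otherwise, match $P^\circ$ to $w$. Place the components up to $\langle\gamma(\triangleright)\rangle$ as far left as possible, and the last two as far right as possible. Let $R$ be the factor of $w$ from the start of the component $\langle\alpha,3,\nu_1\rangle$ to the end of the component $\langle\gamma(\triangleleft)\rangle$. Let $R'$ be the suffix of $R$ that starts at the component $\langle\gamma(\triangleright)\rangle$.

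Since $w\notin L(Q)$, equation (3) and the component $T\langle\delta\rangle$ show that $R$ has no forbidden factor. As $R$ ends in $1$, it is binary and all its gaps are at most $2K$.

We next determine the gaps of $R'$. The gap after $\gamma(\triangleright)$ must be $\tau_1$. Each $\tau_j$ occurs once in $C(a)$, and the stretch from $\tau_j$ to $\tau_{j+1}$ consists of at most five ordinary numbers. Applying Definition 2 one gap at a time, we see that $\tau_j$ is followed by a possible $(j+1)$-st block and then by $\tau_{j+1}$, until the last block is reached. The sequence cannot stop early, because it ends in $\gamma(\triangleleft)$. It cannot continue further, because $\langle\gamma(\triangleleft),g\rangle$ is forbidden for every $g\le2K$.

So $R'$ has the form $\langle B(a)\rangle$, except that different occurrences of a variable $a_i$ might carry different values. To exclude this, consider the component $\langle\alpha,3,\nu_i\rangle$. In any $C(a)$, the pair $(3,\nu_i)$ is followed only by a number $K+\beta(e)$ with $e\in\{\bot,\top\}$. Hence the next gap in $R$ is $K+\beta(e_i)$ for some $e_i$.

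By (2), $w$ therefore contains $\operatorname{row}(\langle\nu_i,\beta(e_i)\rangle)$, ending no later than the first letter of the component $\langle3,\delta\rangle$. By (3), the string $\langle\nu_i,\beta(e_i)\rangle$ does not occur in $R'$. Thus every occurrence of $a_i$ carries the value $\neg e_i$, and $R'=\langle B(a)\rangle$ for $a=(\neg e_1,\dots,\neg e_n)$. Output this $a$.

By our extremal choice of the match, every match of $P_b$ to $w$ places all the components $\langle\gamma(c_j)\rangle$ within $R'$. Conversely, every placement as in (1) extends to a match of $P_b$. The claim follows from (1). ∎

**Theorem 1.** *Over every finite alphabet with at least two letters, the unions $L(P)\cup L(Q)$ form a hard class, even if $P$ is regular and $Q$ has only one repeated variable, which occurs twice.*

*Proof.* Let $\Phi$ be universal and let $\Phi(b,\cdot)$ be the target formula. Run the predictor for the target $L_b$. Translate each example, and the final challenge, by $a\mapsto\operatorname{enc}(a)$. By Lemma 2 this preserves labels. Answer membership queries by Lemma 3. Since $|Q|<|P_b|$, any shortest string of $L(Q)$ serves as the shortest positive example. All sizes are polynomial in $|\Phi|$. ∎

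A positive example for a union is *private* to one of its patterns if no other pattern of the union generates it.

**Corollary 1.** *Over every finite alphabet with at least two letters, there are unions of two patterns in $2\mu\Pi$, of size $n^{O(1)}$, whose deterministic identification requires $2^n-2$ membership queries in the worst case. This holds even if a private example of length $n^{O(1)}$ is given for each pattern. No cryptographic assumption is needed.*

*Proof.* Let $\Phi(b,a)$ state that $a=\bot^n$ or $a=b$. The $2^n-1$ languages $L_b$ with $b\ne\bot^n$ are distinct. The string $\operatorname{enc}(\bot^n)$ is private to $P_b$. Replacing all variables of $Q$ by $1$ gives a string private to $Q$, since it contains $\langle\delta\rangle$ only once.

Neither example depends on $b$. By Lemma 3, an adversary can answer each query so as to exclude at most one $b$. ∎

## 4 Merging the union into one pattern

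Let $\Sigma=\{0,1\}$ until Theorem 3. We use a new variable $x$ as a switch.

With $x=0010$, the pattern will test an encoding against $P_b$. With $x=0$, all dependence on $b$ will vanish, and the pattern will test the same encoding against $Q$. For this to work, every prefix generated with $x=0010$ must contain spare room in which the unused copy of $P_b$ can be matched when $x=0$. A random key will make the remaining values of $x$ useless to the learner.

Form $\widehat P_b$ from $P_b$ by replacing every component $\langle\gamma(\top)\rangle=\langle4,5\rangle$ with $100\,x\,00001$. Setting $x=0010$ gives back $P_b$. Setting $x=0$ turns these components into $\langle7\rangle=\langle\gamma(\bot)\rangle$. The resulting regular pattern $P^0$ does not depend on $b$.

Form $\widehat Q$ from $Q$ by replacing $\langle M\rangle$ with
$$E=1\,0^{M-3}\,x\,001 .$$
Setting $x=0$ gives back $Q$. Setting $x=0010$ turns $E$ into $\langle M-1,3\rangle$.

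Let $D$ be the string obtained from $P^0$ by deleting its last variable and replacing every other variable with $00$. It ends with $\langle M\rangle$, and all its other runs of zeros are shorter than $M$. Since $P^0$ begins and ends with a variable,
$$\Sigma^*D\,\Sigma^+\subseteq L(P^0).\tag{4}$$

Every $1$ in $D$ is preceded by $00$. So $D=d_1\cdots d_N$ with $d_i\in\{0,001\}$. Let $D_i=d_1\cdots d_i$, with $D_0$ empty. The spare room is provided by
$$G=\square\,D_0x\,\square\,D_1x\cdots\square\,D_{N-1}x .$$

We describe the key in terms of a pattern $X$ and strings $c,S$, which will be changed in Theorem 3. For now,
$$X=x,\qquad c=0,\qquad S=01,\qquad r=cS=001 .$$
For a *key* $\lambda\in\{0,1\}^\kappa$, put
$$U_0=XScS,\qquad U_1=cSXS,\qquad \Lambda_\lambda=XS\,U_{\lambda_1}\cdots U_{\lambda_\kappa}.$$
Our target pattern is
$$\pi_{b,\lambda}=H\,\widehat P_b\,Y,\qquad\text{where } H=\Lambda_\lambda G\text{ and }Y=\widehat Q .$$
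Its only repeated variables are $x$ and $z$, and $z$ occurs twice.

**Definition 3.** A substitution $\theta$ by constant strings is *legal* if $\theta(U_0)=\theta(U_1)$.

Legality says that $\theta(X)S$ commutes with $r$. The string $r$ is primitive, and a string commutes with a primitive string only if it is a power of it [11]. Hence $\theta$ is legal exactly when $\theta(X)=r^jc$ for some $j\ge0$. In that case
$$\theta(\Lambda_\lambda)=r^{\,2\kappa+1+j(\kappa+1)},$$
whatever the key is.

Let $H_j$ be $H$ with $X$ set to $r^jc$, and let $Y^1$ be $Y$ with $x=0010$. The two intended settings of the switch give
$$\pi^0=H_0P^0Q\qquad\text{and}\qquad\pi^1_b=H_1P_bY^1 .$$
Neither depends on $\lambda$, and $\pi^0$ does not depend on $b$. Let $L'_b=L(\pi^0)\cup L(\pi^1_b)$. Then $L'_b\subseteq L(\pi_{b,\lambda})$ for every key.

**Lemma 4.** *For every $j\ge1$, we have $L(H_j)\,L(Q)\,\Sigma^*\subseteq L(\pi^0)$.*

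*Proof.* Since $Q$ ends with $\square$, it suffices to show that $L(H_j)\subseteq L(H_0P^0)$. Let $s=r^jc$. A string of $L(H_j)$ has the form
$$r^{2\kappa+1}\;r^{j(\kappa+1)}\;u_0D_0s\;u_1D_1s\cdots u_{N-1}D_{N-1}s$$
with all $u_i$ nonempty. The string $s$ begins with $0010$, and $d_i0$ is a prefix of $0010$. So $D_i0$ is a prefix of $D_{i-1}s$.

We now match $H_0$. Its prefix $r^{2\kappa+1}$ stays in place. Its component $D_00=0$ goes on the second letter of the next copy of $r$. For $1\le i<N$, its component $D_i0$ goes at the start of $D_{i-1}s$. Consecutive components are separated by nonempty strings.

The last factor $D_{N-1}s$ is left unused, and it begins with $D0$. By (4), the remaining suffix belongs to $L(P^0)$. ∎

**Lemma 5.** *Every image of $\pi_{b,\lambda}$ under a legal substitution lies in $L'_b$. Moreover,*
$$L'_b=L(\pi^0)\;\cup\;L(H_1)\,L_b\,L(Y^1).\tag{5}$$

*Proof.* Let $\theta(X)=r^jc$. For $j=0$ and $j=1$, the image lies in $L(\pi^0)$ and $L(\pi^1_b)$, respectively.

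For $j\ge2$, the string $\theta(x)$ contains the forbidden string $1001$. Since $p(b)$ contains $\top$, the variable $x$ occurs in $\widehat P_b$ between $T\langle\delta\rangle\square$ and $\square\langle M\rangle$. So $\theta(\widehat P_b)\in L(Q)$ by (3), and the image lies in $L(\pi^0)$ by Lemma 4.

Equation (5) follows from $L_b=L(P_b)\cup L(Q)$ and Lemma 4 with $j=1$. ∎

**Lemma 6.** *For each $b$ and each string $w$, at most $|w|$ keys $\lambda$ satisfy $w\in L(\pi_{b,\lambda})\setminus L'_b$.*

*Proof.* By Lemma 5, such a $w$ equals $\theta(\pi_{b,\lambda})$ for an illegal $\theta$. The string $\theta(X)$ is a nonempty prefix of $w$, so it has at most $|w|$ possible values. Each value determines $\theta(U_0)$ and $\theta(U_1)$, which are different strings of equal length. The key can then be read from $w$ block by block. ∎

Let $h\in L(H_1)$ and $h'\in L(Y^1)$ be obtained by replacing all variables with $1$. Put
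$$\operatorname{enc}'(a)=h\operatorname{enc}(a)\,h' .$$
This string depends on neither $b$ nor $\lambda$.

**Lemma 7.** *We have $\operatorname{enc}'(a)\in L'_b$ if and only if $\Phi(b,a)$ is true.*

*Proof.* The "if" part follows from Lemma 2 and (5). For the converse we count occurrences of $\langle M\rangle$.

Consider the factor $D_i0010$ of $h$. The run of zeros before its last $1$ is no longer than the corresponding run in $D$. It has length $M$ only when $i=N-1$, and then the factor is $D0$. So the following hold with $\mu=1$:

- (a) The string $h$ contains exactly $\mu$ occurrences of $\langle M\rangle$, and only zeros follow the last one.
- (b) The part of $\pi^0$ before $Q$ contains $\mu$ occurrences of $\langle M\rangle$ among its constants. So does the part of $\pi_b^1$ before $P_b$.
- (c) The string $h'$ begins with $1$ and does not contain $\langle M\rangle$.

The string $\operatorname{enc}(a)$ begins with $01$, ends with $10$, and contains $\langle M\rangle$ once. Thus $\operatorname{enc}'(a)$ has exactly $\mu+1$ occurrences. Each of $\pi^0$ and $\pi^1_b$ has $\mu+1$ occurrences among its constants, so any match pairs them in order.

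It follows that the part $Q$ of $\pi^0$, or the part $P_b$ of $\pi^1_b$, is matched to the right of the last $1$ of $h$, with its $\langle M\rangle$ on that of $\operatorname{enc}(a)$. Both patterns begin with $\square1$ and end with $\langle M\rangle\square$. Hence $\operatorname{enc}(a)\in L(Q)$ or $\operatorname{enc}(a)\in L(P_b)$. By Lemma 2, $\Phi(b,a)$ is true. ∎

**Theorem 2.** *Over $\{0,1\}$, the patterns with two repeated variables, one of which occurs exactly twice, form a hard class. In particular, $\Pi(1,2)$ and $\Pi(2,1)$ are hard.*

*Proof.* Let $\mathcal A$ be a polynomial-time predictor for this class. Let $\Phi$ be universal and let $\Phi(b,\cdot)$ be the target formula. Run $\mathcal A$ with error parameter $\varepsilon/2$, and with size and length bounds that cover all $\pi_{b,\lambda}$ and all $\operatorname{enc}'(a)$. Stop it if it exceeds its time bound. We simulate the target $L'_b$ as follows.

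- The initial example is a shortest string of $L(\pi^0)$. Its length is $|\pi_{b,\lambda}|$, so it is a shortest string of $L(\pi_{b,\lambda})$ for every key.
- Examples and the challenge are translated by $a\mapsto\operatorname{enc}'(a)$. Lemma 7 shows that the labels are right.
- A query $w$ is answered by (5). We test whether $w\in L(\pi^0)$. We also try each factorization $w=w_1w_2w_3$ with $w_1\in L(H_1)$ and $w_3\in L(Y^1)$, and decide whether $w_2\in L_b$ by Lemma 3. The patterns $\pi^0,H_1,Y^1$ are known and have at most one repeated variable. So this takes polynomial time and $O(|w|^2)$ queries to the formula.

The total length $\Gamma$ of the queries, the examples and the challenge is bounded by a polynomial in $|\Phi|$, $\kappa$ and $1/\varepsilon$. Choose the least $\kappa\ge1$ for which this bound gives $\Gamma2^{-\kappa}\le\varepsilon/2$. The simulation then runs in polynomial time.

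The simulation does not use a key. Fix its random choices, and draw $\lambda$ uniformly. By Lemma 6, with probability at least $1-\varepsilon/2$, the languages $L'_b$ and $L(\pi_{b,\lambda})$ agree on every string of the run. In that event the run coincides with a true run of $\mathcal A$ on the target $\pi_{b,\lambda}$.

For every key, the true run errs with probability at most $\varepsilon/2$. Hence the simulation errs with probability at most $\varepsilon$. ∎

The binary alphabet was needed only to write $D$ over $\{0,001\}$. With one more variable, the spare room can be placed in $r$ instead.

**Theorem 3.** *Over every finite alphabet with at least two letters, the patterns with three repeated variables, one of which occurs exactly twice, form a hard class.*

*Proof.* Keep $\widehat P_b$, $\widehat Q$, $E$ and $D$. With a new variable $x'$, put
$$X=x'\,001\,x,\qquad c=10010,\qquad S=D\,000,\qquad r=cS .$$
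Let $H=\Lambda_\lambda$ and $Y=(E\,\square)^\kappa\,\widehat Q$. The string $r$ begins with $1$ and has exactly one run of $M$ zeros, so it is primitive. Legal substitutions therefore have the same description as before, and $H_j$ is now the constant string $r^{2\kappa+1+j(\kappa+1)}$.

Setting $x'=1$ and $x=0$ gives $X=c$ and the pattern
$$\pi^0=H_0\,P^0\,(\langle M\rangle\square)^\kappa\,Q .$$
Since $rc$ ends with $0010010$, we can also obtain $X=rc$ with $x=0010$. This gives $\pi^1_b=H_1P_bY^1$. We check the four lemmas.

*Lemma 4.* For $j\ge1$, the string $H_j$ consists of $H_0$ and at least $\kappa+1$ further copies of $r$. By (4), the first of these accommodates $P^0$. The next $\kappa$ accommodate the components $\langle M\rangle$.

*Lemma 5.* Let $\theta(X)=r^jc$. If $j=0$, then $\theta(x')=1$ and $\theta(x)=0$, so the image lies in $L(\pi^0)$.

If $j\ge1$, then $\theta(x)$ is a suffix of $r^jc$ that is preceded by $001$. As $r^jc$ ends with $0010010$, this suffix is $0$, is $0010$, or contains $1001$. In the first two cases the image lies in $L(\pi^0)$ or $L(\pi^1_b)$, because the first variable of $\widehat P_b$ can absorb the surplus copies of $r$. In the third case $\theta(\widehat P_b)\in L(Q)$ as before, and Lemma 4 applies. Equation (5) again follows from Lemma 4.

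*Lemma 6.* The proof is unchanged.

*Lemma 7.* Now $h=r^{3\kappa+2}$, and (a), (b) and (c) hold with $\mu=3\kappa+2$. For $\pi^0$, the count in (b) is $(2\kappa+1)+1+\kappa$.

The proof of Theorem 2 now applies without change. ∎

## 5 Learning unions of patterns over an infinite alphabet

The pattern $Q$ detects every unexpected letter because $T$ lists them all. If the alphabet is infinite, the learner can use letters that the target does not mention. We count each letter at unit cost.

Fix $v\ge0$ and $k\ge1$. Let the target be $L=L(\pi_1)\cup\dots\cup L(\pi_t)$ with $\pi_i\in\Pi(v,k)$. The learner knows a bound $\ell$ on the total length of these patterns. A variable of $\pi_i$ is *light* if it occurs at most $k$ times, and *heavy* otherwise.

We say that $\rho'$ *generalizes* $\rho$ if $\rho=\sigma(\rho')$ for some substitution $\sigma$. It does so *properly* if, in addition, $\rho'$ is not a renaming of $\rho$.

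**Definition 4.** A pattern is *safe* if some $\pi_i$ generalizes it. A safe pattern $\rho$ is *tight* if, whenever $\rho=\sigma(\pi_i)$, we have $|\sigma(y)|=1$ for every light variable $y$ of $\pi_i$.

Safety of $\rho$ can be tested with $\ell+1$ membership queries. Replace the variables of $\rho$ by distinct letters not occurring in $\rho$. Do this $\ell+1$ times with disjoint sets of letters. If $\rho$ is safe, all answers are yes. Conversely, one of the sets avoids all constants of the target. If that query equals $\theta(\pi_i)$, changing the new letters back into variables shows that $\rho$ is safe.

A *step* replaces at most $k$ disjoint occurrences of one nonempty factor of $\rho$ with one new variable. There are at most $k|\rho|^{k+1}$ steps, and each yields a generalization of $\rho$. We call a safe pattern *maximal* if no step yields a safe proper generalization.

**Lemma 8.** *From a positive example $w$, any sequence of safe proper steps ends after at most $2|w|$ steps. If $\rho$ is maximal and $\rho=\sigma(\pi_i)$, then each light variable $y$ is mapped to a single variable, which occurs in $\rho$ only at the places of $y$. In particular, $\rho$ is tight.*

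*Proof.* Let $\operatorname{var}(\rho)$ be the number of distinct variables of $\rho$. If $\rho'$ generalizes $\rho$, then $|\rho'|\le|\rho|$ and
$$\operatorname{var}(\rho)-\operatorname{var}(\rho')\le|\rho|-|\rho'| .$$
If the lengths are equal and the generalization is proper, then $\operatorname{var}(\rho')>\operatorname{var}(\rho)$. So every proper step lowers the positive integer $2|\rho|-\operatorname{var}(\rho)$.

For the second claim, change $\sigma(y)$ to a new variable. This is a step, and its result is safe. By maximality the result is a renaming of $\rho$, which gives the claim. ∎

For patterns $\rho,\rho'$ of equal length, their *join* $\rho\sqcup\rho'$ is defined position by position. Where both have the same constant, the join has that constant. Elsewhere it has a variable named by the ordered pair of the two symbols. The join generalizes both patterns. Replacing either pattern by a generalization of the same length generalizes the join.

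A *type* of a tight pattern $\rho$ consists of an index $i$ and the lengths $|\sigma(x)|$ for the heavy variables $x$, for some representation $\rho=\sigma(\pi_i)$.

**Lemma 9.** *A safe generalization of a tight pattern, of the same length, is tight. Two tight patterns with a common type have equal length and a safe join.*

*Proof.* Let $\rho=\eta(\rho')$ with $|\rho|=|\rho'|$, so that $\eta$ maps symbols to symbols. If $\rho'=\sigma(\pi_i)$, then $\rho=\eta(\sigma(\pi_i))$, and each variable has an image of the same length in both representations. This proves the first claim.

If $\sigma(\pi_i)$ and $\sigma'(\pi_i)$ witness a common type, then $|\sigma(y)|=|\sigma'(y)|$ for every variable $y$. Their join is the image of $\pi_i$ under $y\mapsto\sigma(y)\sqcup\sigma'(y)$. ∎

The learner keeps a list $\mathcal H$ of patterns, initially empty. Its hypothesis is the union of their languages. It handles each counterexample with the procedure in Fig. 1.

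```
Procedure Update(w)
Input: a string w in L that the current hypothesis rejects.
Given: a membership oracle for L.

  ρ := w;
  while some step yields a safe proper generalization of ρ do
      apply that step to ρ;
  if some ρ' in H has |ρ'| = |ρ| and ρ ⊔ ρ' is safe then
      replace one such ρ' by ρ ⊔ ρ'
  else
      add ρ to H;
```

Figure 1: Procedure Update

**Theorem 4.** *Let $\Sigma$ be infinite, let $v\ge0$ and $k\ge1$ be fixed, and let $L$ be a union of $t$ languages of patterns in $\Pi(v,k)$, of total length at most a given bound $\ell$.*

1. *The hypothesis is always contained in $L$. If all counterexamples have length at most $m$, there are at most $t(m+1)m^v$ of them, and each is processed in time polynomial in $\ell$ and $m$.*
2. *If $v=0$, then $L$ is identified exactly after at most $t$ counterexamples. One private example for each pattern also suffices, with membership queries only.*
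3. *If $k=1$, the class of all such unions is predictable with membership queries.*

*Proof.* (1) All members of $\mathcal H$ are safe, so the hypothesis is contained in $L$. The time bound follows from Lemma 8. By Lemmas 8 and 9, all members are tight.

No two members have a safe join. This holds when a member is added. It remains true afterwards, since members are only replaced by generalizations of the same length, and a generalization of an unsafe pattern is unsafe. By Lemma 9, no two members share a type. Hence $|\mathcal H|\le tm^v$.

Each replacement is proper, because the new member generates $w$ and the old one does not. It therefore increases the number of variables. So each member is replaced at most $m$ times, which gives the bound.

(2) All variables are now light. By Lemma 8, the while loop ends with a renaming of some $\pi_i$ that generates $w$. Each counterexample thus adds the whole language of a new target pattern to the hypothesis. If $w$ is private to $\pi_i$, the loop returns $\pi_i$ up to renaming.

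(3) We make the hypothesis efficiently evaluable. Interpret each member $\rho'$ as the set $L^-(\rho')\subseteq L(\rho')$ of images in which every repeated variable receives a single letter.

For $k=1$, the loop produces a regular pattern $\rho$ that generates $w$. A repeated variable of $\rho\sqcup\rho'$ can only stand at positions where $\rho$ has one and the same constant. So $w\in L^-(\rho)$ and $w\in L^-(\rho\sqcup\rho')$. Replacements are therefore still proper, and the bounds in (1) remain valid.

Let $\rho'=\sigma(\pi_i)$ be a member. It generalizes a maximal pattern of the same length. By Lemma 8, each light variable of $\pi_i$ is thus mapped to a variable that occurs once in $\rho'$. Every variable inside the image of a heavy variable is repeated. Hence $\rho'$ has at most $v$ factors that together contain all its repeated variables and no other variables. Such factors can be found by exhaustive search.

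To test whether $u\in L^-(\rho')$, try all placements of these factors in $u$. There are at most $|u|^v$ of them. Each consistent placement fixes the repeated variables and leaves a regular pattern to match. So the hypotheses can be evaluated in polynomial time, and simulating equivalence queries by random examples [3] gives a predictor. ∎

For $v\ge1$, part (1) gives agreement with $L$ up to the length bound. It does not give identification of the whole language.

## 6 Conclusion

Over the binary alphabet, the bound on occurrences in the theorem of Matsumoto and Shinohara cannot be dropped for even one variable, under the assumption of Fact 1. Over any finite alphabet with at least two letters, their theorem does not extend to unions of two patterns in $2\mu\Pi$. Over an infinite alphabet, the corresponding classes with a fixed number of repeated variables are predictable. Table 1 collects the results for classes whose membership problem is in polynomial time.

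| Target | Two letters | Finitely many, at least three | Infinite alphabet |
|---|---|---|---|
| One pattern, $v$ repeated variables, each occurring at most $k$ times | yes [13] | yes [13] | yes |
| One pattern, one repeated variable | open | open | yes |
| One pattern, two repeated variables | **no** (Theorem 2) | open | yes |
| One pattern, $v\ge3$ repeated variables | **no** (Theorem 2) | **no** (Theorem 3) | yes |
| Two regular patterns | yes [2] | yes [2] | yes |
| Two or more patterns, each with at most $v\ge1$ repeated variables | **no** (Theorem 1) | **no** (Theorem 1) | yes |

Table 1: Predictability with membership queries, for fixed $v$ and $k$. The negative entries use the assumption of Fact 1. The last column follows from Theorem 4.

We have not settled patterns with one repeated variable over a finite alphabet, or patterns with two repeated variables over a finite alphabet with at least three letters.
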